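# Minimax Regret for Strategic Multi-Armed Bandits Under Debt-Free Reporting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with $K$ strategic arms, each of which may keep part of its reward but cannot report more than it received. Regret over $T$ rounds is measured against the second-highest mean, net of bonuses paid to the arms. Ben Yahmed, Calauzènes and Perchet stated bounds of $O(\sqrt{KT\log T})$ in the worst case and $O(\log T)$ per instance, with truthful reporting as a dominant strategy. We give a mechanism with exact dominant strategies and regret $O(\sqrt{KT})$, and we prove a matching lower bound. A variant with an arbitrarily slowly growing extra factor has regret tending to $-\infty$ on every instance with a unique best arm. In our equilibrium each arm uses its own mean and withholds at most $\varepsilon$ in the whole game, for any prescribed $\varepsilon>0$. Some such departure from truthfulness is necessary: if exactly truthful reporting is an equilibrium on every instance, the player's expected net revenue is at most zero. In particular, the earlier guarantees cannot hold as stated.

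## 1 Introduction

In a multi-armed bandit problem, a player repeatedly chooses among $K$ sources of random reward. When these sources are contractors or sales platforms, the reward passes through their hands first, and the player sees only what they hand over. Reporting is *debt-free* if an arm can hide reward but cannot invent it.

Such an arm weighs what it can keep now against the pulls and payments it may lose later. Competition between arms suggests that the player should earn the second-highest mean per round, as in a second-price auction. We determine, up to a universal constant, how close he can come to this target.

## 2 Problem Statement

We use the game of Ben Yahmed, Calauzènes and Perchet [1]. There are $K\ge2$ arms and $T\ge K$ rounds. Rewards are independent, and those of arm $k$ follow a law $D_k$ on $[0,1]$ with mean $\mu_k$. We write $\mu_{(1)}\ge\mu_{(2)}$ for the two largest means.

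The player commits to a public algorithm. In round $t$ he pulls an arm $k_t$, which privately observes a reward $r_t$ and reports $x_t\in[0,r_t]$. Observation is *tacit*: an arm sees the sequence of pulls, but not the other arms' rewards or reports. The player may randomize and may end the game early. At the end he pays each arm a bonus $\Psi_k\ge0$. He has no prior information about the laws.

### 2.1 Arm Utility and Dominant Strategies

The expected utility of arm $k$ is
$$
U_k=\mathbb E\Big[\sum_{t:\,k_t=k}(r_t-x_t)+\Psi_k\Big].
$$
A strategy may use private randomness and everything the arm has observed. It is *dominant* if it maximizes $U_k$ for all laws and all strategies of the other arms. This includes strategies that react to the sequence of pulls. As in [2], an arm knows its own mean.

### 2.2 Player's Strategic Regret

Let $n_k(T)$ be the number of pulls of arm $k$. The regret is
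$$
\mathcal R_T=\mu_{(2)}T-\mathbb E\Big[\sum_t x_t-\sum_k\Psi_k\Big]
=\mu_{(2)}T-\sum_k\mu_k\,\mathbb E\,n_k(T)+\sum_kU_k. \tag{1}
$$
Rounds left unused thus count fully against the player.

### 2.3 Related Work

Braverman, Mao, Schneider and Weinberg [2] introduced the model and the benchmark. The idea of running a second-price auction on the arms' declared means is theirs. Under debt-free reporting, their guarantee, as summarized in [1], is regret $O(T^{2/3})$ in a Nash equilibrium.

The closest work is [1]. Its Theorems 4.1 and 4.2 state that successive elimination with bonuses makes truthful reporting dominant, with regret at most
$$
O\big(\sqrt{KT\log T}\big)\qquad\text{and}\qquad
O\Big(\sum_{k\ge2}\frac{\log T}{\Delta_{1k}}+\sum_{k\ge3}\frac{\log T}{\Delta_{2k}}\Big),
$$
where $\Delta_{jk}$ is the gap between the $j$-th and $k$-th largest means. Section 5 shows that this incentive claim is incompatible with sublinear regret.

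Other models use different incentives. In [3], arms value being pulled and can improve their rewards at a cost. In bandit auctions [4, 5], the private information is a value or cost, and the player observes the outcomes himself.

We borrow several ideas. Paying through rare counterfactual runs with scaled-up transfers follows Babaioff, Kleinberg and Slivkins [4]. Credit lines that end in termination are standard in contracts against cash diversion [6]. Heavy-tailed perturbations are used to obtain $\sqrt{KT}$ rates in non-strategic bandits [7]. Raising the second price with small probability comes from Fu, Immorlica, Lucier and Strack [8].

### 2.4 Objectives and Challenges

Informally, the logarithm arises as follows. A player who dismisses an arm for poor reports must tolerate a shortfall of order $\sqrt{T\log T}$, or he will dismiss honest arms too often. A strategic arm can pocket this tolerance.

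We use a smaller tolerance and make mistakes cheap. When an arm fails its test, a second arm takes over, and the first returns if the second fails. But this creates a signal. An arm could fail at an agreed time, prompting its competitor to hand back control with a fresh tolerance. A dominant strategy must resist every such arrangement, and compensating the arm separately for all $T$ possible times is too expensive.

Our tests therefore make honest failures occur mostly on a coarse dyadic grid. After a failure at an unusual time, the competitor receives a much more tolerant test. The total compensation over all signals is then a convergent series.

### 2.5 Contributions

1. We introduce the Strategic Audited Duel (S-AD). Each arm has an exactly dominant strategy that alters at most one report, by at most $\varepsilon$ (Theorem 1).
2. Its regret is $O(\sqrt{KT})$ (Theorem 2), which is optimal for all $K$ and $T$ (Theorem 3).
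3. Another tuning improves the worst-case rate of [1] and has eventually negative regret on every instance with a unique best arm (Corollary 1).
4. An equilibrium that does not depend on the instance, such as exact truthfulness, leaves the player no revenue (Theorem 4).

| Algorithm | Incentives | Worst-case regret | Fixed instance, unique best arm |
|---|---|---|---|
| [2] | Nash | $O(T^{2/3})$ | $O(T^{2/3})$ |
| [1], as stated | Dominant, truthful | $O(\sqrt{KT\log T})$ | $O(\log T)$ for positive gaps |
| S-AD, $\kappa=0$ | Dominant, withholds $\le\varepsilon$ | $\Theta(\sqrt{KT})$ | $O(\sqrt{KT})$ |
| S-AD, $\kappa\to\infty$ slowly | Dominant, withholds $\le\varepsilon$ | $O(\kappa\sqrt{KT})$ | Eventually $\le-\sqrt{KT}$ |

## 3 The Player Algorithm

If $T<16K$, the player stops at once, with regret at most $4\sqrt{KT}$. Assume from now on that $T\ge16K$. Let $m$ be the largest power of two with $m^2\le T/K$, and set
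$$
\delta=1/m,\qquad \Gamma=T\delta,\qquad H=T-Km-K.
$$
Then
$$
m\ge4,\qquad Km\le\Gamma,\qquad \sqrt{KT}\le\Gamma\le2\sqrt{KT},\qquad T-H\le2\Gamma.
$$
For integers $n\ge0$, define
$$
f(n)=m\Big(1+\frac n{m^2}\Big)^{3/4},\qquad q(n)=\frac{m^2}{\gcd(n,m^2)},
$$
$$
h(n)=f(n)+m\big(1-q(n)^{-1/4}\big),\qquad w(n)=\max\{q(n),\lceil n/m^2\rceil\}.
$$
The weight $w(n)$ measures how unusual $n$ is as a failure time.

**Tests.** Let $S_n$ be the sum of the first $n$ reports submitted to a test with *center* $c$ and *width* $a$. The two-sided test *fails* at the first $n\ge1$ that violates
$$
nc-a\,h(n)\le S_n\le n(c+\delta)+a\,h(n). \tag{2}
$$
The one-sided test checks only the left inequality. Note that (2) holds at $n=0$.

### 3.1 Algorithm Presentation

The parameters are $\varepsilon>0$ and $\kappa\in\{0\}\cup[1,\frac14\sqrt{T/K}]$.

**The Initial Phase.** Each arm is pulled $m$ times, in a fixed order. If the first positive report of arm $k$ is $x$, the arm becomes a *bidder*, with bid
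$$
b_k=\varphi(x):=|\sin(\pi\ln(x)/\varepsilon)|.
$$
Independently of the bids, the player draws i.i.d. variables $\xi_k$ with
$$
\mathbb P(\xi_k>y)=(s/y)^5\quad(y\ge s),\qquad s=\delta K^{-1/5}.
$$
The *score* of bidder $k$ is $v_k=b_k+\xi_k$. Scores are almost surely distinct.

**Duels.** A duel involves a *leader* and a *partner*. Each has a real *level*, and the leader's level exceeds the partner's by $i\delta$ for an integer $i\ge0$. The two arms play alternating *episodes*, leader first, until $H$ pulls have been made. In each episode, one arm is pulled until a fresh test fails. Let $n_e$ be the length of episode $e$.

- Episode 1 uses a one-sided test of width $30$. Its center is the partner's level minus the leader's perturbation.
- Episode $e\ge2$ uses a two-sided test of width $30+w(n_{e-1})+i\,\mathbf 1\{e=2\}$. Its center is the playing arm's level minus its own perturbation.

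In the *regular duel*, the leader has the highest score and the partner the second-highest. Their levels are their scores rounded down to the grid $\beta+\delta\mathbb Z_{\ge0}$. Here $\beta$ is the third-highest score, or $0$ if there are only two bidders.

**Scripts.** Suppose there are at least two bidders, and fix a bidder $k$. Its *rival* $j$ is the highest-scoring other bidder. Let $\beta_k$ be the second-highest score among the other bidders, or $0$ if there is none. Let $\ell_k^*$ be $v_j$ rounded down to $\beta_k+\delta\mathbb Z_{\ge0}$, and put
$$
c_k^*=\ell_k^*-\xi_k,\qquad \theta_k=v_j-\xi_k\in[c_k^*,c_k^*+\delta).
$$
None of these quantities depends on $b_k$. Arm $k$ leads the regular duel exactly when $b_k>\theta_k$.

The *main script* of $k$ pulls it $H$ times. An *episode script* of $k$ is specified by:

- a role, leader or partner;
- a level $\ell\in\beta_k+\delta\mathbb Z_{\ge0}$ with $\ell-\xi_k\in(-\delta,1]$, where $\ell\ge\ell_k^*$ for a leader and $\ell\le\ell_k^*$ for a partner;
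- a list $(t_1,\dots,t_u)$ of positive integers with sum less than $H$, nonempty for a leader.

This script runs the duel between $k$, with the given role and level, and its rival, with level $\ell_k^*$. There are two changes. The first $u$ episodes of $k$ last $t_1,\dots,t_u$ rounds, whatever it reports. Its next episode, the *audited episode*, takes all remaining rounds of the duel. The script is *reached* if this episode starts within the $H$ rounds. Let $J<\infty$ be the total number of scripts of all bidders.

**The Markup Sale.** This is used only if $\kappa\ge1$. Each bidder starts with a balance of $m$. Its price $p$ is $\kappa^{-1/2}$ plus the highest other bid, taken to be $0$ if there is none. At most one arm has bid at least its price. That arm is pulled as long as its balance is at least $1$, up to $H$ times. Each report $x$ adds $x-p$ to its balance.

> **Algorithm 1: Strategic Audited Duel (S-AD)**
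>
> 1. Run the initial phase.
> 2. With probability $\kappa\delta$, run the markup sale and go to step 6.
> 3. If there are fewer than two bidders, go to step 6.
> 4. With probability $1-1/T$, run the regular duel and go to step 6.
> 5. *Audit:* run a uniformly chosen script, then pull every arm once.
> 6. End the game and pay the bonuses of Definition 3.

### 3.2 Bonuses

**Definition 1 (Ticket).** Fix a bid $b$, a rate $\lambda>0$, prices $p_1\le\dots\le p_L$ and reports $x_1,\dots,x_L$. Put
$$
Z_n=\prod_{l\le n}\big(1-\lambda(x_l-p_l)\big),\qquad \bar z=e^{m/\Gamma}.
$$
Let $\tau$ be the largest $n\in\{0,\dots,L\}$ such that $p_l\le b$ and $Z_{l-1}\le\bar z$ for all $1\le l\le n$. The ticket pays
$$
P=\frac{(1+\lambda)\bar z-Z_\tau}{\lambda}.
$$

**Definition 2 (Prizes).** In the main script of $k$, let $N$ be the failure time, capped at $H$, of the one-sided test with center $c_k^*$ and width $30$. The prize is
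$$
W(N)+\mathbf 1\{b_k>\theta_k\}(S_N-N\theta_k),\qquad W(N)=31(2m+\delta N).
$$
An episode script that is not reached has prize $0$. Otherwise, let its audited episode have center $c$, width $a$ and length $L$, and let $i\delta$ be the difference of the levels. The prize is
$$
3P^{\mathrm A}+6(a+i)P^{\mathrm B},
$$
where both tickets use $b_k$ and the reports of the audited episode:

- ticket A has $\lambda=1/(8a\Gamma)$ and $p_n=c-a\big(f(n)-f(n-1)\big)$;
- ticket B has $\lambda=1/\Gamma$ and $p_n=c+\delta$.

Ticket A deters withholding, and ticket B deters bids far below the mean. Both are capped, so an arm can hold them for many counterfactual episodes at little cost to the player.

**Definition 3 (Bonus).** Every arm is refunded its reports from the initial phase. The only other payments are these.

- After a markup sale, each bidder receives its final balance.
- After an audit, an arm pulled $n$ times during the script is refunded those reports. It also receives $T-n$ times its report in the extra pull.
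- After an audit, the owner of the script receives $TJ$ times the prize.

All bonuses are nonnegative (Lemma B.2).

## 4 Dominant-Strategy Equilibrium

The *honest strategy* of arm $k$ is as follows. At its first positive reward $r$ in the initial phase, it reports the largest $x\in(0,r]$ with $\varphi(x)=\mu_k$. It reports every other reward in full. Since $\varphi$ maps $[re^{-\varepsilon},r]$ onto $[0,1]$, the arm withholds at most $\varepsilon$ in total.

**Theorem 1 (Incentive-Compatibility).** Under Algorithm 1, the honest strategy is dominant for every arm and every reward law on $[0,1]$.

*Proof.* See Appendix C. ∎

Dominance is exact. The parameter $\varepsilon$ enters neither the incentive inequalities nor the regret bounds.

**Regret Bound.**

**Theorem 2.** There is a universal constant $C$ such that, under honest play, on every instance,
$$
\mathcal R_T\le(C+2\kappa)\sqrt{KT}.
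$$
If $\kappa\ge1$ and $\mu_{(1)}-\mu_{(2)}\ge2/\sqrt\kappa$, then also
$$
\mathcal R_T\le\big(C-\tfrac12\sqrt\kappa\big)\sqrt{KT}.
$$

*Proof.* See Appendix D. ∎

Taking $\kappa=0$ gives $O(\sqrt{KT})$. Letting $\kappa$ grow gives the following immediate consequence.

**Corollary 1.** Let $\kappa=\kappa_T\to\infty$ within its allowed range. The worst-case regret is $O(\kappa_T\sqrt{KT})$. On every fixed instance with a unique best arm, $\mathcal R_T/\sqrt{KT}\to-\infty$.

For example, $\kappa_T=(\log T)^{1/4}$ improves both asymptotic rates stated in [1] with a single algorithm.

**Tightness of Regret.** The next result shows that the minimax regret is $\Theta(\sqrt{KT})$.

**Theorem 3 (Lower Bound).** Let $T\ge K\ge2$, and fix any algorithm with nonnegative bonuses. Suppose each arm has a strategy depending only on its own law, and these strategies form a Nash equilibrium on every Bernoulli instance. Then some Bernoulli instance has
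$$
\mathcal R_T\ge\sqrt{KT}/5000.
$$
In particular, this holds for every algorithm under which the arms have and play dominant strategies.

*Proof.* See Appendix E. ∎

## 5 Regret Under Instance-Independent Strategy Profiles

The honest strategy depends on the arm's mean. Dependence on the instance cannot be avoided.

**Theorem 4.** Fix an algorithm with nonnegative bonuses, and a strategy profile that does not depend on the instance. Suppose the profile is a Nash equilibrium, with finite utilities, on every Bernoulli instance with means in $(0,1)$. Then $\mathcal R_T\ge\mu_{(2)}T$ on every such instance.

*Proof.* See Appendix F. ∎

Truthful reporting is an instance-independent profile. Moreover, the proof needs a nonnegative bonus only for an arm whose reports are all zero, and the bonus of [1] has this property. Theorems 4.1 and 4.2 of [1] therefore cannot both hold. Allowing each arm to withhold any $\varepsilon>0$ changes the optimal regret from linear to $\Theta(\sqrt{KT})$.

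## 6 Limitations and Future Work

Our incentives hold in expectation. They rely on very large bonuses paid with very small probability, and on real-valued reports. We make no optimality claim after an arm has itself submitted a false bid. The algorithm may also stop early under honest play, whereas [1] stops only upon a detected defection.

Corollary 1 is asymptotic. We do not prove a bound of order $\sum_k\log T/\Delta_{1k}$ uniformly in the gaps and the horizon. Whether such a bound is compatible with the minimax rate is open, as is the optimal regret with bonuses of size $O(T)$.

## 7 Conclusion

Under debt-free reporting, a player can earn the second-highest mean in dominant strategies with regret $\Theta(\sqrt{KT})$, the same order as in non-strategic bandits. Exact truthfulness would cost him all his revenue, but an arbitrarily small change to one report per arm suffices.

## Appendix A. Useful Inequalities

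Let $r_1,r_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$. Hoeffding's inequality bounds the probability that $\sum_{l\le n}(r_l-\mu)\ge y\ge0$ by $e^{-2y^2/n}$, and likewise for the lower tail. Wald's identity gives $\mathbb E\sum_{l\le N}r_l=\mu\,\mathbb EN$ for a bounded stopping time $N$.

**Fact A.1.** If $\mu\ge p+d$ with $d>0$, then for $y\ge0$,
$$
\mathbb P\Big(\exists n:\ \sum_{l\le n}(r_l-p)\le-y\Big)\le e^{-8dy}.
$$
Indeed, $\exp(-8d\sum_{l\le n}(r_l-p))$ is a supermartingale by Hoeffding's lemma, and the maximal inequality applies.

**Fact A.2.** The function $f$ is increasing and concave on $[0,\infty)$, with $f(0)=m$. For $n\le T$,
$$
f(n)-f(n-1)\le\delta\min\{1,(m^2/n)^{1/4}\}\quad(n\ge1),
$$
$$
f(n)\le h(n)\le f(n)+m\le2m+\delta n\le2\Gamma.
$$
These follow from $f'(y)=\frac34\delta(1+y/m^2)^{-1/4}$.

**Fact A.3.** For an integer $y\ge1$, at most $y^2$ positive integers satisfy $w(n)\le y$. Indeed, they are at most $ym^2$ and are multiples of $m^2/q$, where $q$ is the largest power of two not exceeding $\min\{y,m^2\}$. In particular,
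$$
\sum_{n\ge1}e^{-w(n)}\le\sum_{y\ge1}y^2e^{-y}<2.
$$

## Appendix B. Tests and Tickets

**Lemma B.1.** Submit i.i.d. reports of mean $\mu$ to a test with center $c$ and width $a\ge30$. Suppose either that the test is one-sided and $\mu\ge c+i\delta$ with $i\ge0$, or that it is two-sided, $\mu\in[c,c+\delta]$ and $i=0$. Then
$$
\sum_{n\ge1}(30+w(n))^5\,\mathbb P(\text{failure at }n)\le\tfrac14e^{-(a-30)-i}.
$$

*Proof.* Consider a failure of the left inequality of (2) at time $n$. It implies $S_n-n\mu<-af(n)-i\delta n$. We have $f(n)^2/n\ge\sqrt{1+n/m^2}$ and $\delta f(n)\ge1$. By Hoeffding's inequality, this failure has probability at most
$$
\exp\big(-2a^2\sqrt{\lceil n/m^2\rceil}-2i\big). \tag{3}
$$

Suppose $q=q(n)\ge2$, and put $n'=n-m^2/q$. Since $n$ is an odd multiple of $m^2/q$, we have $q(n')\le q/2$. The left inequality of (2) held at $n'$, so
$$
S_n-S_{n'}-(n-n')\mu<-a\big(h(n)-h(n')\big)\le-am(2^{1/4}-1)q^{-1/4}.
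$$
As $2(2^{1/4}-1)^2\ge1/14$, this has probability at most $\exp(-a^2\sqrt q/14)$.

Combining this with (3), the probability is at most both $\exp(-a^2\sqrt{w(n)}/14)$ and $e^{-2i}$. It is therefore at most their geometric mean. Failures of the right inequality are symmetric. Hence
$$
\mathbb P(\text{failure at }n)\le2e^{-a^2\sqrt{w(n)}/28-i}\le2e^{-32\sqrt{w(n)}}e^{-(a-30)-i}.
$$
Finally, $e^{-32\sqrt y}\le e^{-32}y^{-16}$ for $y\ge1$. By Fact A.3,
$$
\sum_n2(30+w(n))^5e^{-32\sqrt{w(n)}}\le2\cdot31^5e^{-32}\sum_{y\ge1}y^{-9}<\tfrac14.\qquad∎
$$

Write $P_0=((1+\lambda)\bar z-1)/\lambda$ for the payment of a ticket with $\tau=0$.

**Lemma B.2.** Tickets A and B satisfy $Z_n>0$, $\ 0\le P\le2/\lambda$ and $P_0\le2+2m/(\lambda\Gamma)$. All prizes and bonuses are nonnegative.

*Proof.* Recall that $c\in(-\delta,1]$. For $x\in[0,1]$, we have $\lambda|x-p_n|\le1/(8\Gamma)$ for ticket A and $\lambda|x-p_n|\le1/2$ for ticket B. So $Z_n>0$. Every price used is at most $b\le1$, which gives
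$$
Z_\tau\le(1+\lambda)\bar z\le\tfrac98e^{1/2}<2.
$$
This proves the bounds on $P$. The bound on $P_0$ follows from $\bar z-1\le2m/\Gamma$.

In a main script with $\theta_k<b_k\le1$, the test held at $N-1$. Since $S_N\ge S_{N-1}$ and $\theta_k<c_k^*+\delta$,
$$
S_N-N\theta_k\ge-30h(N-1)-\delta N-1\ge-W(N).
$$
In a markup sale, a pull requires a balance of at least $1$ and reduces it by at most $1$. ∎

The next lemma concerns either ticket. Rewards are i.i.d. with mean $\mu$, the bid is any fixed $b\in[0,1]$, and the reports $x_n\in[0,r_n]$ are chosen without seeing future rewards. A star denotes the honest choices $b=\mu$ and $x_n=r_n$.

**Lemma B.3.** With $\gamma=\prod_{n\le L}(1-\lambda(\mu-p_n)^+)\in(0,1]$,
$$
\mathbb EP+\gamma\,\mathbb E\sum_{n\le\tau}Z_{n-1}(r_n-x_n)\le\mathbb EP^*
=P_0+\mathbb E\sum_{n\le\tau^*}Z^*_{n-1}(\mu-p_n). \tag{4}
$$
For ticket B, if $L(\mu-c)>2\Gamma$, then $\mathbb EP^*\ge P_0+\Gamma/2$.

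*Proof.* The event $\{n\le\tau\}$ is determined before $r_n$ is drawn, and
$$
Z_n=Z_{n-1}\big(1-\lambda(r_n-p_n)\big)+\lambda Z_{n-1}(r_n-x_n). \tag{5}
$$
Summing the increments under honest play gives the equality in (4).

Let $L'$ be the number of prices at most $\mu$, and put
$$
\sigma=\min\{\tau,L'\},\qquad e_n=\mathbb E\big[\mathbf 1\{n\le\tau\}Z_{n-1}(r_n-x_n)\big].
$$
Since $Z_n\ge Z_n^*$, we have $\sigma\le\tau^*\le L'$. The process $Z^*$ is a supermartingale up to time $L'$, so
$$
\mathbb E[Z^*_\sigma-Z^*_{\tau^*}]\ge0.
$$
Let $d_n=\mathbb E[Z_{n\wedge\sigma}-Z^*_{n\wedge\sigma}]$. For $n\le L'$, (5) and $Z\ge Z^*$ give $d_n\ge(1-\lambda(\mu-p_n))d_{n-1}+\lambda e_n$. Thus
$$
\mathbb E[Z_\sigma-Z^*_\sigma]\ge\gamma\lambda\sum_{n\le L'}e_n.
$$
For $n>L'$ we have $p_n>\mu$, so (5) also gives
$$
\mathbb E[Z_\tau-Z_\sigma]\ge\lambda\sum_{n>L'}e_n.
$$
Adding the last three displays and dividing by $\lambda$ proves (4).

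For the final claim, put $d=\mu-c-\delta$. Then $d>\Gamma/L\ge\delta$. If $\tau^*<L$, then $Z^*_{\tau^*}>\bar z$, which forces $\sum_{n\le\tau^*}(r_n-c-\delta)<-m$. By Fact A.1 this has probability at most $e^{-8}$. Therefore
$$
\mathbb EZ^*_{\tau^*}\le2e^{-8}+\mathbb EZ_L^*=2e^{-8}+(1-d/\Gamma)^L\le2e^{-8}+e^{-1}<\tfrac12.
$$
Since $P^*-P_0=\Gamma(1-Z^*_{\tau^*})$, the claim follows. ∎

## Appendix C. Proof of Theorem 1

Fix arm $k$, a strategy for it, and the laws and strategies of the other arms. We drop the subscript $k$. A star denotes honest play by $k$ against the same opponents.

**Step 1: Conditioning.** Because of the refund, the arm's utility from the initial phase is the sum of its rewards. The order of pulls is fixed, so its reports in that phase reveal nothing to the other arms.

Condition on the perturbations, all arms' private randomness, the other arms' reward sequences, and the initial rewards of $k$. All bids are now fixed, and the other arms' reports are deterministic functions of the sequence of pulls. The later rewards of $k$ remain i.i.d. We use the same sequence of these rewards, indexed by pull number, to define the regular duel and the run of every script.

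**Step 2: The markup sale and the audit refunds.** A bidder pulled $N$ times at price $p$ in the markup sale has expected utility $m+(\mu-p)\mathbb EN$. Withholding can only decrease $N$. The honest strategy thus maximizes $N$ when $\mu\ge p$, and has $N=0$ otherwise. It is optimal in this branch, where a non-bidder gets $0$.

In an audit, suppose $k$ is pulled $n$ times during the script, and then receives $r'$ and reports $x'$. Apart from any prize, its utility is
$$
\sum_{l\le n}r_l+(r'-x')+(T-n)x'\le\sum_{l\le n}r_l+(T-n)r'.
$$
The right side has expectation $\mu T$ for every script, and honest play gives equality.

If all its initial rewards are zero, the arm cannot bid, and these observations settle the claim. Otherwise it loses nothing by bidding, because prizes are nonnegative and bidding cannot make an audit less likely. If no other arm bids, only the markup sale matters.

It remains to treat steps 4 and 5 of the algorithm, when $k$ bids some $b$ and has a rival. Each script has probability $1/(TJ)$, which cancels its multiplier. Let $V_\omega$ be the prize in the run of script $\omega$, and let $X\ge0$ be the amount $k$ withholds in the regular duel. The set of scripts of $k$ does not depend on $b$. It therefore suffices to show
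$$
\mathbb EX+\sum_\omega\mathbb EV_\omega\le\sum_\omega\mathbb EV^*_\omega, \tag{6}
$$
where $\omega$ ranges over the scripts of $k$.

**Step 3: The main script.** Let $N$ be the capped failure time in the main script. Withholding can only hasten a one-sided failure, so $N\le N^*$.

If $b>\theta$, the first episode of the regular duel coincides with the first $N$ rounds of this script. In that case let $N_0=N$, and let $X_0$ be the amount withheld in those rounds. Otherwise let $N_0=X_0=0$. In both cases,
$$
V_{\rm main}+X_0=W(N)+\sum_{n\le N_0}(r_n-\theta).
$$
Since $\mathbb EV^*_{\rm main}=\mathbb EW(N^*)+(\mu-\theta)^+\mathbb EN^*$, we obtain
$$
\mathbb E[V_{\rm main}+X_0-V^*_{\rm main}]\le(\mu-\theta)^+(\mathbb EN_0-\mathbb EN^*). \tag{7}
$$
We will also use
$$
(\mu-\theta)^+(H-\mathbb EN^*)\le\Gamma. \tag{8}
$$
To see this when $\mu>\theta$, put $i'=\lfloor(\mu-c^*)/\delta\rfloor$. By Lemma B.1, the left side is at most $(i'+1)\delta Te^{-i'}\le\Gamma$.

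**Step 4: Matching episodes with scripts.** In an episode script, the earlier episodes of $k$ have prescribed lengths. Under our conditioning, whether the script is reached is therefore deterministic. So are $c,a,i,L$, and none of these depends on the strategy of $k$. Lemma B.3 shows that no deviation increases the expected payment of any ticket.

Call a reached script *relevant* if its role and level are those of $k$ in the regular duel under bid $b$. There are none if $k$ is not in that duel. A relevant script satisfies
$$
c\le b<c+\delta.
$$
For such a script $\omega$, apply the two-sided test with center $c$ and width $a$ to its audited episode. Let $N_\omega$ be the failure time, capped at $L$, and let $X_\omega$ be the amount withheld in these $N_\omega$ rounds.

Let $A_\omega$ be the event that, in the regular duel, the first episodes of $k$ have the lengths listed in $\omega$ and its next episode starts. This event depends only on rewards that precede the audited episode. On $A_\omega$, induction over rounds shows that the two runs agree through the first $N_\omega$ rounds of that episode. Consequently,
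$$
X=X_0+\sum_{\omega\text{ relevant}}\mathbf 1_{A_\omega}X_\omega,\qquad
N_0+\sum_{\omega\text{ relevant}}\mathbf 1_{A_\omega}N_\omega\le H. \tag{9}
$$

**Case 1: $L(\mu-c)\le2\Gamma$.** We show that ticket A covers the withholding. For $n<N_\omega$, (2) and Fact A.2 give
$$
\sum_{l\le n}(x_l-p_l)=S_n-nc+a(f(n)-m)\in[-2am,\ 4a\Gamma].
$$
Using $-y-y^2\le\ln(1-y)\le-y$ for $|y|\le1/2$, we get
$$
-\frac12-\frac{T}{64\Gamma^2}\le\ln Z_n\le\frac m{4\Gamma}.
$$
Hence $1/2\le Z_n\le\bar z$. All prices are at most $c\le b$, so $\tau\ge N_\omega$. Moreover,
$$
\gamma\ge1-\lambda\sum_{n\le L}(\mu-p_n)^+\ge1-\frac{2\Gamma+a\Gamma}{8a\Gamma}\ge\frac34.
$$
Since $3\cdot\frac34\cdot\frac12>1$, (4) gives $\mathbb E[3P^{\rm A}+X_\omega]\le3\,\mathbb EP^{{\rm A}*}$. Thus
$$
\mathbb E[V_\omega+\mathbf 1_{A_\omega}X_\omega-V^*_\omega]\le0. \tag{10}
$$

**Case 2: $L(\mu-c)>2\Gamma$.** Since $b<c+\delta$, ticket B pays exactly $P_0$. Lemma B.3 therefore gives
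$$
\mathbb E[V^*_\omega-V_\omega]\ge3(a+i)\Gamma.
$$
The test held at $N_\omega-1$, so $S_{N_\omega}\ge cN_\omega-1-2a\Gamma$. Also $\theta-c\le(i+1)\delta$. By Wald's identity,
$$
\mathbb E[\mathbf 1_{A_\omega}X_\omega]\le(\mu-\theta)^+\mathbb E[\mathbf 1_{A_\omega}N_\omega]+(2a+i+2)\Gamma.
$$
As $a\ge30$, it follows that
$$
\mathbb E[V_\omega+\mathbf 1_{A_\omega}X_\omega-V^*_\omega]\le(\mu-\theta)^+\mathbb E[\mathbf 1_{A_\omega}N_\omega]-\Gamma. \tag{11}
$$

**Step 5: Summation.** Episode scripts that are not relevant satisfy $\mathbb EV_\omega\le\mathbb EV^*_\omega$. If no relevant script falls in Case 2, then (6) follows from (7), (9), (10) and $N_0\le N^*$. Otherwise, (7) and (9)–(11) bound the left side of (6) minus its right side by
$$
(\mu-\theta)^+(H-\mathbb EN^*)-\Gamma.
$$
This is nonpositive by (8). ∎

## Appendix D. Proof of Theorem 2

All arms are honest, so each bidder bids its mean. The initial phase yields zero net revenue. All implicit constants below are universal.

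We first analyze the algorithm when the markup sale is not selected. Condition on the bids, and suppose there are at least two. For each bidder define
$$
g_k=(\beta_k-v_k)^+,\qquad Q_k=m+\delta\min\{T,\ m^2(\delta/g_k)^4\},
$$
with $Q_k=m+\Gamma$ if $g_k=0$. If $g_k>0$, then $c_k^*$ and the centers of all audited episodes of $k$ are at least $\mu_k+g_k$.

**First step: $\sum_k\mathbb EQ_k=O(\Gamma)$.** For all real $y$ and all $g\ge0$,
$$
\mathbb P(\xi_k\ge y-g)\le(1+g/s)^5\,\mathbb P(\xi_k\ge y).
$$
The variable $\beta_k$ is independent of $\xi_k$, and almost surely exactly two bidders have $v_k\ge\beta_k$. So for $g\ge s$,
$$
\mathbb E\,\#\{k:g_k\le g\}\le2(1+g/s)^5\le64K(g/\delta)^5.
$$
We split the expected sum of $\min\{T,m^2(\delta/g_k)^4\}$ into three parts.

- Arms with $g_k\le s$ contribute at most $64T$.
- Arms with $g_k>\delta$ contribute at most $Km^2\le T$.
- For each $l\ge0$, arms with $g_k>s$ and $g_k\in(2^{-l-1}\delta,2^{-l}\delta]$ contribute at most $64K2^{-5l}m^22^{4l+4}\le1024\cdot2^{-l}T$.

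The total is $O(T)$. Since $Km\le\Gamma$, the claim follows.

In the next two steps we also condition on the perturbations.

**Second step: the main scripts.** We claim that $\mathbb EW(N)=O(Q_k)$. This is immediate if $g_k=0$. Otherwise put $g=c_k^*-\mu_k\ge g_k$ and $y=\mathbb EN-1$. Wald's identity, the test at $N-1$, the bound $h\le2f$ and Jensen's inequality give
$$
g\,\mathbb EN=\mathbb E[Nc_k^*-S_N]\le c_k^*+30\,\mathbb Eh(N-1)\le g+1+60f(y).
$$
Hence $gy\le61f(y)$. If $y\ge m^2$, then $f(y)\le m(2y/m^2)^{3/4}$, so $y\le8\cdot61^4m^2(\delta/g)^4$. Since also $N\le T$, the claim follows.

Write $\mathrm L$ and $\mathrm P$ for the leader and partner of the regular duel. The expected prizes of all main scripts sum to at most
$$
H(\mu_{\rm L}-\theta_{\rm L})+O\Big(\sum_kQ_k\Big). \tag{12}
$$

**Third step: the episode scripts.** Condition on the run of a script of $k$ up to the start of its audited episode. We claim that its expected prize is $O((a+i)^5Q_k)$.

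If $g_k=0$, this follows from $P\le2/\lambda$. If $g_k>0$, ticket B pays $P_0=O(m)$. Ticket A uses round $n$ only if $a(f(n)-f(n-1))\ge g_k$. By Fact A.2, this requires $n\le m^2(a\delta/g_k)^4$. Each such round contributes at most $2a\delta$ to the right side of (4), and $P_0=O(am)$. This proves the claim.

Now take a script with level difference $i\delta$ and list $(t_1,\dots,t_u)$. It is reached only if every preceding episode of the rival ends in failure.

- If $k$ is the leader, these episodes have widths $30+w(t_1)+i,\ 30+w(t_2),\dots,30+w(t_u)$.
- If $k$ is the partner, the first is one-sided, has width $30$, and has center at least $i\delta$ below the rival's mean. The others have widths $30+w(t_1),\dots,30+w(t_u)$.

In each two-sided episode, the rival's mean lies between the center and the center plus $\delta$. If the rival's last episode has length $n$, then $a+i\le(1+i)(30+w(n))$. Every episode uses fresh rewards, so applying Lemma B.1 to each in turn gives
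$$
\mathbb E\big[\mathbf 1\{\text{reached}\}(a+i)^5\big]\le(1+i)^5e^{-i}\prod_{l=1}^u\frac{e^{-w(t_l)}}4.
$$
By Fact A.3, the product sums to at most $2^{-u}$ over lists of length $u$. Each $i$ corresponds to at most two choices of role and level. The expected prizes of all episode scripts of $k$ therefore sum to
$$
O(Q_k)\sum_{i\ge0}(1+i)^5e^{-i}\sum_{u\ge0}2^{-u}=O(Q_k). \tag{13}
$$

**Fourth step: revenue.** Let $\bar\xi=\max_k\xi_k$. Then
$$
\mathbb E\bar\xi\le\delta+K\int_\delta^\infty(s/y)^5\,dy=\tfrac54\delta.
$$
In the regular duel, $\mu_{\rm L}-\mu_{\rm P}\le(i+1)\delta+\bar\xi$. By Lemma B.1, the partner is ever pulled with probability at most $e^{-i}$. Given the perturbations, the expected sum of the duel's reports is thus at least
$$
H\mu_{\rm L}-\Gamma-T\bar\xi.
$$
An audit has probability $1/T$. Apart from prizes, it reduces expected net revenue by at most $K+1$.

Let $b_{(2)}$ be the second-highest bid, so that $\theta_{\rm L}\ge b_{(2)}-\bar\xi$. Subtract (12) and (13), and average over the perturbations using the first step. The expected net revenue is at least
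$$
Hb_{(2)}-O(\Gamma).
$$
This also holds with fewer than two bidders, if we then set $b_{(2)}=0$.

An arm of mean $\mu$ fails to bid with probability at most $(1-\mu)^m$. Hence
$$
\mu_{(2)}-\mathbb Eb_{(2)}\le2\mu_{(2)}e^{-m\mu_{(2)}}\le\delta.
$$
Since $T-H\le2\Gamma$, the regret is $O(\Gamma)$ when the markup sale is not selected.

**Fifth step: the markup sale.** If it makes $N$ pulls at price $p$, its net revenue is at least $pN-Km$. Its regret is therefore at most $T+\Gamma$. It has probability $\kappa\delta\le1$, and $\kappa\delta T=\kappa\Gamma\le2\kappa\sqrt{KT}$. This proves the first bound.

Now put $d=\kappa^{-1/2}$ and assume $\mu_{(1)}-\mu_{(2)}\ge2d$. The price $p$ of the best arm is independent of that arm's rewards, and
$$
p\le\mu_{(1)}-d,\qquad\mathbb Ep\ge\mu_{(2)}+d-\delta.
$$
The best arm fails to bid with probability at most $e^{-2dm}$. By Fact A.1, its balance falls below $1$ with probability at most $e^{-8d(m-1)}\le e^{-2dm}$. Since $m\ge2\kappa$, these probabilities sum to at most $2e^{-4\sqrt\kappa}\le d/2$.

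The expected net revenue of the sale is therefore at least
$$
H(\mu_{(2)}+d-\delta)-Td/2-Km\ge\mu_{(2)}T+Td/2-4\Gamma.
$$
Finally, $\kappa\delta\cdot Td/2=\frac12\sqrt\kappa\,\Gamma\ge\frac12\sqrt{\kappa KT}$. This proves the second bound. ∎

## Appendix E. Proof of Theorem 3

Put $n=\lceil T/(12K)\rceil\le T/K$ and $d=1/(40\sqrt n)$. For a set $S$ of arms, *instance $S$* has Bernoulli means $\frac12+d$ on $S$ and $\frac12$ elsewhere. Write $\mathbb P_S$, $U_k(S)$ and $\mathcal R(S)$ for the equilibrium law, utilities and regret.

Any arm $k$ can deviate as follows. It independently replaces some of its ones by zeros, producing a Bernoulli sequence of mean $\frac12-d$. It feeds this sequence to its equilibrium strategy for mean $\frac12+d$ and keeps the removed rewards. By Wald's identity, it earns at least $d$ times its expected number of pulls.

Whether it is pulled $n$ times depends on its input sequence only through the first $n-1$ entries. The Kullback–Leibler divergence between Bernoulli laws of means $\frac12-d$ and $\frac12+d$ is at most $4d^2/(\frac14-d^2)\le22d^2$. By Pinsker's inequality, the corresponding laws of these entries have total variation distance at most $\sqrt{11nd^2}<1/12$. The equilibrium condition gives
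$$
U_k(S)\ge dn\Big(\mathbb P_{S\cup\{k\}}(n_k(T)\ge n)-\frac1{12}\Big). \tag{14}
$$

For $|S|\in\{2,3\}$, (1) implies
$$
\mathcal R(S)\ge d\Big(T-\sum_{k\in S}\mathbb E_S\,n_k(T)\Big)+\sum_kU_k(S), \tag{15}
$$
and all terms on the right are nonnegative. If some such $S$ has $\mathcal R(S)\ge dT/4\ge\sqrt{KT}/160$, we are done.

Otherwise, $\sum_{k\in S}\mathbb E_S\,n_k(T)\ge3T/4$ for each such $S$. We have $\mathbb E_S\,n_k(T)\le n-1+T\,\mathbb P_S(n_k(T)\ge n)$ and $n-1\le T/12$. Hence
$$
\sum_{k\in S}\mathbb P_S(n_k(T)\ge n)\ge\frac12.
$$
If $K=2$, (14) and (15) give $\mathcal R(\{1,2\})\ge dn/3$. If $K\ge3$, sum (14) over all pairs $S$ and all $k\notin S$, and group the terms by $S\cup\{k\}$. This gives
$$
\sum_{|S|=2}\mathcal R(S)\ge\binom K3\frac{dn}4,
$$
so some pair has $\mathcal R(S)\ge(K-2)dn/12$. In both cases, some instance has regret at least
$$
\frac{Kdn}{36}=\frac{K\sqrt n}{1440}\ge\frac{\sqrt{KT}}{5000}.\qquad∎
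$$

## Appendix F. Proof of Theorem 4

Fix arm $k$ and the means of the other arms. For $y\in\{0,1\}^T$, let $u(y)$ be the expected utility of $k$ under the given profile when its successive rewards are $y_1,y_2,\dots$. Let $A_n(y_{<n})$ be the probability that it is then pulled at least $n$ times. These quantities are finite and do not depend on $\mu_k$.

Fix $n$ and a prefix $y_{<n}$, and consider the following deviation. If the arm's first $n$ rewards are $(y_{<n},1)$, it keeps the last one and behaves as though it had been $0$. Otherwise it follows its strategy.

For every mean $p\in(0,1)$ of arm $k$, the prefix $(y_{<n},1)$ has positive probability. The equilibrium condition therefore gives
$$
\mathbb E_z\big[u(y_{<n},1,z)-u(y_{<n},0,z)\big]\ge A_n(y_{<n}),
$$
where $z$ has independent Bernoulli$(p)$ entries. Letting $p\to0$,
$$
u(y_{<n},1,0,\dots,0)-u(y_{<n},0,0,\dots,0)\ge A_n(y_{<n}).
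$$
Summing over those $n$ with $y_n=1$ yields
$$
u(y)\ge u(0,\dots,0)+\sum_ny_nA_n(y_{<n})\ge\sum_ny_nA_n(y_{<n}).
$$
Averaging over the actual reward law gives $U_k\ge\mu_k\,\mathbb E\,n_k(T)$. This holds for every arm, so (1) gives $\mathcal R_T\ge\mu_{(2)}T$. ∎
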